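# COUNTING THE SLACK VARIABLES IN A GEOMETRIC PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *shadow* is a subset of the positive orthant of $\mathbb R^n$, $n\ge2$, that can be defined by posynomial inequalities with the help of additional, or slack, variables. We show that a compact set with nonempty interior is the shadow of one inequality with rational exponents if, and only if, it is semialgebraic and its logarithmic image is convex with a smooth, positively curved boundary. A single slack variable then always suffices, and in general it cannot be omitted.

For open pieces of a positively curved boundary the answer is different. Near a generic point of such a piece, every shadow with rational exponents can be reproduced with two inequalities and $3n$ slack variables. Some pieces require at least $n-2$ slack variables, however many inequalities and whatever real exponents are used. No bound on the number of terms is given.

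## 1. Introduction.

This paper asks how many new variables are needed to put a constraint exactly into posynomial form. Duffin and Peterson [1], following Kochenberger, attach one slack variable to each constraint of a geometric program. Eliminating these variables produces an inverse barrier function, which is not a posynomial. Slack variables therefore enlarge the class of problems to which the duality theory applies. Here any variable that is introduced and then projected away is called a slack variable.

The main result, Theorem 3, concerns compact semialgebraic bodies whose logarithmic images are convex with smooth, positively curved boundaries. Every such body has the form
$$\{t>0:\ G(t,T)\le1\ \text{ for some } T>0\},$$
where $G$ is one posynomial with integer exponents and $T$ is one scalar variable. Conversely, these are the only compact bodies that one posynomial with rational exponents can define, with any number of slack variables.

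Theorems 4 and 5 treat an open, positively curved piece of the boundary of a shadow in $\mathbb R^n$. If the exponents are rational, $3n$ slack variables suffice near generic points of the piece, whatever the size of the original system. An explicit piece of a quartic hypersurface can be represented with $n-1$ slack variables but not with fewer than $n-2$.

Devices for converting particular problems into geometric programs are given by Duffin, Peterson and Zener [2], Boyd, Kim, Vandenberghe and Hassibi [3], and Agrawal, Diamond and Boyd [4]. They generally introduce new variables for each operation in a formula. The general theorem of Calafiore, Gaubert and Possieri [5] concerns approximation. The closest exact theorems belong to other branches of convex programming. Helton and Nie [6] gave semidefinite representations of smooth, positively curved semialgebraic convex bodies, and Scheiderer [7] gave second-order cone representations. Those theorems do not yield posynomials, and their statements do not bound the number of new variables. Lower bounds for conic representations are surveyed in [8].

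Our construction studies the posynomials that equal 1 on a lifted copy of the boundary. The second-order term in Pólya's theorem [9] allows the gradient of such a posynomial to be turned a fixed fraction of the way toward a desired direction. Repetition reaches that direction without adding any variable. The lower bound is a parity argument of Borsuk–Ulam type, applied to a higher-dimensional Whitney umbrella.

## 2. Basic concepts.

Throughout, $n\ge 2$. The variables $t=(t_1,\dots,t_n)$ and $T=(T_1,\dots,T_k)$ are positive, and $x=\log t$, $y=\log T$. A *posynomial* is a finite sum
$$g_j=\sum_{i\in[j]}u_i,\qquad u_i=c_i\exp(a_i\cdot x+b_i\cdot y),\qquad c_i>0 .$$
The *shadow* of a finite system of constraints $g_j\le1$ is
$$K=\{t:\ \text{there is a } T \text{ with } g_j(t,T)\le1\text{ for all } j\}.$$
The set $\log K$ is convex. Closures and boundaries are taken in the open orthant. The symbol $\nabla$ always denotes the gradient with respect to the logarithms of the variables.

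A *patch* is a connected real-analytic hypersurface $\Sigma$ in the orthant such that $\log\Sigma$ has a definite second fundamental form. This is what "positively curved" means below. The unit normal $\nu(s)$ of $\log\Sigma$ is oriented so that the monomial $t^{\nu(s)}$ has a nondegenerate local maximum on $\Sigma$ at $s$. The map $\nu$ is a local diffeomorphism into the unit sphere.

A shadow *carries* a set if that set lies in its boundary. A shadow that carries a patch has interior points, and it satisfies $(t/s)^{\nu(s)}\le1$ for every $s$ in the patch.

"Nash" means semialgebraic and $C^\infty$, which implies analytic. Besides the basic facts of semialgebraic geometry [11], we use the following published results.

**(A)** (Artin–Mazur [11, Theorem 8.4.4].) A connected Nash submanifold of Euclidean space, with a Nash map on it, can be identified with an open subset of a nonsingular irreducible real algebraic set on which the map is polynomial.

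**(B)** (Hironaka [12].) Let $V$ be an irreducible variety over $\mathbb R$ and $f\ne0$ a regular function on it. There is a projective birational morphism from a nonsingular variety onto $V$, an isomorphism over the nonsingular points with $f\neq0$, under which $\{f=0\}$ pulls back to a divisor with simple normal crossings.

**(C)** (Oka–Weil and Cartan [13], with [14].) A function holomorphic near a polynomially convex compact set is a uniform limit of polynomials there. In a convex domain, every holomorphic function on a closed complex submanifold extends to the domain. A holomorphic function on such a domain that vanishes on an algebraic variety is a combination, with holomorphic coefficients, of generators of the polynomial ideal of that variety.

**(D)** (Borel–Haefliger [15].) A compact real-analytic set has a fundamental class modulo 2. At each point of a real-analytic set of dimension at most one, the number of half-branches is even.

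The first two lemmas restate standard material from [1] and [2].

**Lemma 1.** *The closure of a shadow with nonempty interior is the shadow of a system that has a strictly feasible point and whose vectors $b_i$ positively span the $y$-space. The new system has no more constraints or slack variables than the old, and rational exponents remain rational.*

*Proof.* If a constraint is tight on the whole feasible set, strict convexity of the exponential makes each of its terms constant there. These conditions define an affine subspace, which projects onto the $x$-space. Use them to eliminate some of the $y$ variables, and discard the constraints concerned. The remaining system has a strictly feasible point.

Among directions $\eta$ with $b_i\cdot\eta\le0$ for all $i$, choose one that makes as many inequalities strict as possible. Delete the corresponding terms. If $b_i\cdot\eta'\le0$ for all remaining terms, then equality holds for all of them, since otherwise $\eta'+c\eta$ with $c$ large would be a better choice. Factor out these directions $\eta'$.

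The remaining $b_i$ positively span, so the new shadow is closed. It contains the old shadow. Strictly feasible points are dense in the new feasible set, and each becomes feasible for the old system when moved far along $\eta$. ∎

**Lemma 2.** *Consider a system as in Lemma 1. Suppose $t^\nu$, $\nu\ne0$, is maximized at a feasible point $(s,T^*)$, where the terms have the values $u_i^*$. Then there are a set $J$ of tight constraints and numbers $\lambda_j>0$ such that, for all positive $t$ and $T$,*
$$(t/s)^\nu=\prod_{j\in J}\prod_{i\in[j]}(u_i/u_i^*)^{\lambda_ju_i^*}\ \le\ \prod_{j\in J}\Big(\sum_{i\in[j]}u_i\Big)^{\lambda_j}.\tag{1}$$
*On the product of the simplices $\sum_{i\in[j]}u_i=1$, $j\in J$, the middle expression has a unique, nondegenerate maximum at $u^*$.*

*Proof.* The equality is the Kuhn–Tucker condition $(\nu,0)=\sum\lambda_j\nabla g_j$, with zero multipliers omitted. The inequality is that of the arithmetic and geometric means. The logarithm of the middle expression has a negative definite Hessian in $u$, which gives the last assertion. ∎

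## 3. The augmented boundary.

In this section $v=(v_1,\dots,v_l)$, $p=v_1+\dots+v_l$, and $\Delta$ is the simplex $\{v\ge0,\ p=1\}$. A *zero set* $X$ is the set of common zeros in $\Delta$ of some real polynomials. We use the following terms.

- A point $s\in X$ is *regular* if its coordinates are positive, $X$ is a manifold of positive dimension near $s$, and the differentials at $s$ of the polynomials vanishing on $X$ span the annihilator of the tangent space.
- A coordinate $v_i$ is a *unit* if it has no zero on $X$. The ring generated over $\mathbb R$ by the coordinates and the reciprocals of the units is $\mathcal A$.
- A *relation* is a posynomial in $\mathcal A$ that equals 1 on $X$.
- A vector $\beta\in\mathbb R^l$ is a *peak exponent* at a regular point $s$ if $\beta_i>0$ whenever $v_i$ is not a unit, and $v^\beta$ attains its maximum on $X$ only at $s$, nondegenerately.

Let $N_s$ be the space of those $\beta$ for which $v^\beta$ is stationary on $X$ at $s$. The peak exponents form an open subset of $N_s$, and the gradient at $s$ of every relation lies in $N_s$. For $\beta\in N_s$, let $H_\beta$ be the Hessian of $-\beta\cdot\log v$ on $X$ at $s$.

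The next lemma is Pólya's computation [9], carried one order further. The correction term is familiar from Voronovskaya's formula for Bernstein polynomials.

**Lemma 3.** (i) *Let $R$ be a form of degree $e$. As $d\to\infty$, the coefficient of $v^\alpha$ in $p^{d-e}R$ is*
$$\frac{d!}{\alpha!}\Big[R(\alpha/d)-\frac1d(\mathcal LR)(\alpha/d)+O(d^{-2})\Big],\qquad \mathcal LR=\frac12\sum_{i,j}(v_i\delta_{ij}-v_iv_j)\,\partial_i\partial_jR,$$
*uniformly for $|\alpha|=d$.*

(ii) *A polynomial that is positive on a zero set $X$ agrees on $X$ with a form, of any sufficiently large degree, all of whose coefficients are positive.*

*Proof.* For $R=v^\gamma$ the bracket is exactly $\prod_i(\alpha_i)_{\gamma_i}/(d)_e$, in terms of falling factorials. Expanding this and using linearity gives (i). For (ii), add a large multiple of the sum of the squares of the equations of $X$, so that the polynomial becomes positive on $\Delta$. Homogenize with $p$ and apply (i). ∎

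**Theorem 1.** *Every peak exponent at a regular point $s$ of a zero set is a positive multiple of $\nabla g(s)$ for some relation $g$.*

*Proof.* Convex combinations of relations are relations. Hence the positive multiples of their gradients at $s$ form a convex cone $\mathcal C$.

Call a relation *full* if its terms include a multiple of each coordinate and of the reciprocal of each unit. If $v_i$ is a unit, Lemma 3 gives $v_i=\delta+P$ on $X$, with $\delta>0$ and $P$ a posynomial. Then $(\delta+P)/v_i$ is a relation. Averaging these relations with $p$ gives a full relation, whose gradient at $s$ we denote by $\gamma_0$.

Let $g=\sum u_i$ be any full relation, and put $u^*=u(s)$ and $\gamma=\nabla g(s)$. The terms $u_i$ generate $\mathcal A$. They embed $X$ as a zero set in a larger simplex $\Delta'$, and $u^*$ is a regular point of the image. Give $\Delta'$ the Euclidean metric $\sum du_i^2/u_i^*$. Its inverse is the matrix $(u_i^*\delta_{ij}-u_i^*u_j^*)$, so at $u^*$ the operator $\mathcal L$ is half the Laplacian.

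Now $\gamma\cdot\log v$ differs from $\sum u_i^*\log u_i$ by a constant, and $\sum u_i=1$ on $X$. Differentiating twice shows that the metric restricts to $H_\gamma$ on the tangent space of $X$. In particular, $H_\gamma$ is positive definite.

We claim that, for every peak exponent $\beta$,
$$\beta+c\gamma\in\mathcal C\qquad\text{whenever}\qquad c>\tfrac12\operatorname{tr}(H_\gamma^{-1}H_\beta).\tag{2}$$

Put $\zeta_i=v_i/s_i$. Write $N\beta_i=n_i+\theta_i$, with $n_i$ an integer and $0\le\theta_i<1$, and let
$$m=\prod_i\zeta_i^{n_i}(1-\theta_i+\theta_i\zeta_i).$$
This is a posynomial in $\mathcal A$ with $m(s)=1$ and $\nabla m(s)=N\beta$. On a fixed neighborhood of $s$,
$$0\le\log m-N\beta\cdot\log\zeta\le C|\zeta-1|^2,$$
with $C$ independent of $N$. On all of $X$ we have $m\le C\zeta^{(N-N_0)\beta}$, where $N_0$ is chosen so that $N_0\beta_i\ge1$ for every nonunit. Fix $N$ large. Then $\rho=1-m$ is positive on $X\setminus\{s\}$, and its Hessian on $X$ at $s$ is positive definite and at most $NH_\beta$.

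Regard $\rho$ as a polynomial in $u$. Take orthonormal affine coordinates $(\xi,\eta)$ on $\Delta'$, centered at $u^*$, with $\xi$ tangent and $\eta$ normal to $X$. By regularity there are polynomials $Q_j$ vanishing on $X$ whose linear parts are the $\eta_j$.

Expand $\rho$ to second order in the local coordinates $(\xi,Q)$. Subtract the terms of this expansion that contain some $Q_j$, and add $\varepsilon\sum Q_j^2$. The resulting polynomial equals $\rho$ on $X$ and is positive on a punctured neighborhood of $u^*$. Next add a large multiple of the sum of the fourth powers of the equations of $X$. By compactness we obtain a polynomial $R$ that equals $\rho$ on $X$ and is positive on $\Delta'\setminus\{u^*\}$. The last addition does not alter the Hessian at $u^*$, so for small $\varepsilon$,
$$\mathcal LR(u^*)<Nc .$$

Homogenize $R$ to a form of degree $e$. Its value and all its first derivatives vanish at $u^*$. Consider
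$$\Phi=\Big(\sum u_i\Big)^{d-e}R(u)+\frac{Nc}{d}\Big(\sum u_i\Big)^d .$$
By Lemma 3, its coefficients are positive multiples of values on $\Delta'$ of
$$R+\frac{Nc-\mathcal LR}{d}+O(d^{-2}).$$
Near $u^*$ the first summand is nonnegative and the numerator of the second has a positive lower bound. Elsewhere $R$ has a positive lower bound. Hence $\Phi$ is a posynomial for large $d$.

On $X$ we have $m+\Phi=1+Nc/d$. At $s$ we have $\nabla(m+\Phi)=N(\beta+c\gamma)$. This proves (2). The claim is unchanged if $\gamma$ is multiplied by a positive number.

By (2), $\beta+\theta\gamma_0\in\mathcal C$ for some $\theta\geq0$. For any such $\theta$ and any $\theta'>\theta$, the vector $\gamma=\beta+\theta'\gamma_0$ is a positive multiple of the gradient of a full relation. Also $H_\gamma\ge H_\beta$. We may therefore apply (2) with $c$ equal to the dimension of $X$ at $s$, obtaining
$$\beta+\frac{c}{c+1}\,\theta'\gamma_0\in\mathcal C .$$
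The infimum of the admissible $\theta$ is thus zero, and $\beta+\theta\gamma_0\in\mathcal C$ for every $\theta>0$. Finally, $\beta-\theta\gamma_0$ is itself a peak exponent for small $\theta$. Applying the result to it gives $\beta\in\mathcal C$. ∎

Theorem 1 treats one point at a time. We next combine the relations belonging to different points.

**Theorem 2.** *Let $\Sigma$ be a patch and $T:\Sigma\to\mathbb R^k_{>0}$ an analytic map, $k\ge1$. Let $v_1,\dots,v_l$ be monomials in $(t,T)$ with positive coefficients and with integer exponent vectors spanning $\mathbb R^{n+k}$. Suppose that*

(a) *$s\mapsto v(s,T(s))$ is a diffeomorphism of $\Sigma$ onto an open set of regular points of a zero set $X$;*

(b) *for each $s\in\Sigma$, the monomial $t^{\nu(s)}$ is a constant multiple of $v^\beta$ for some peak exponent $\beta$ at the corresponding point of $X$.*

*Then for each compact $S\subset\Sigma$ there are two posynomials $G(t,T)$ and $G'(t,T)$, with integer exponents, whose shadow contains $\Sigma$ and satisfies $(t/s)^{\nu(s)}\le1$ for all $s\in S$. If $S$ maps onto $X$, the constraint $G\le1$ alone suffices.*

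*Proof.* Identify $\Sigma$ with its image in $X$, and take gradients with respect to $(x,y)$. Let $N'_s$ be the normal space, in these coordinates, to the graph of $T$ over $\Sigma$. It has dimension $k+1$.

The linear map sending $\beta$ to the exponent of $v^\beta$ in $(t,T)$ takes $N_s$ onto $N'_s$. By Theorem 1, $(\nu(s),0)$ is therefore interior, in $N'_s$, to the cone generated by the gradients of finitely many relations. The same relations serve at nearby points. Compactness and a partition of unity give relations $g_1=p,g_2,\dots,g_m$ whose gradients span $N'_s$, and continuous functions $\lambda_i^0>0$, such that
$$\sum_i\lambda_i^0(s)\nabla g_i(s)=(\nu(s),0),\qquad s\in S.$$

Let $B$ be the $k\times m$ matrix of $y$-derivatives of the $g_i$. Its entries lie in $\mathcal A$, and it has rank $k$ on $S$. Approximate $\lambda^0$ on $S$ by a polynomial vector $\lambda^1(v)$, and put
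$$\lambda=\det(BB^{\mathsf T})\,\lambda^1-B^{\mathsf T}\operatorname{adj}(BB^{\mathsf T})B\,\lambda^1 .$$
On $S$ this is a positive multiple of the orthogonal projection of $\lambda^1$ onto $\ker B$, and $\ker B$ contains $\lambda^0$. For a close approximation, therefore, the $\lambda_i$ are positive on $S$, and $\sum\lambda_i\nabla g_i$ is a positive multiple of $(\nu,0)$ there. After multiplication by a monomial in the units, the $\lambda_i$ are polynomials.

By the Weierstrass theorem there is a polynomial $b$ with $b<\min_i\lambda_i$ on $X$ and $b>0$ on $S$. If $S=X$, take $b=0$ instead. By Lemma 3 the functions $\lambda_i-b$ agree on $X$ with forms $\pi_i$, of a common degree $d$, all of whose coefficients are positive. Define
$$G=\Big[\Big(1+\frac dL\Big)p^d-\kappa\sum_{i}\pi_i\Big]+\Big[\kappa\pi_1-\frac dLp^d\Big]p^L+\kappa\sum_{i\ge2}\pi_ig_i^L,\qquad G'=\frac1m\sum_i g_i .$$
Choose $\kappa>0$ small and then the integer $L$ large. Both brackets then have positive coefficients, so $G$ is a posynomial. Rearranging gives
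$$G=p^d+\kappa\sum_i\pi_i\,(g_i^L-1)-\frac dL\,p^d(p^L-1).$$
Thus $G=G'=1$ on $X$, and on $\Sigma$
$$\nabla G+\kappa Lm\,b\,\nabla G'=\kappa L\sum_i\lambda_i\nabla g_i .$$
At $s\in S$ this exhibits $(\nu(s),0)$ as a nonnegative combination of gradients of tight constraints. Convexity gives $(t/s)^{\nu(s)}\le1$ on the feasible set. When $b=0$, only $G$ is involved. ∎

To apply Theorem 2 we need one relation to start from. It will come from the following lemma, a several-variable relative of Handelman's theorem [10] on multiples of a polynomial that have only one change of sign. From here on $\|\cdot\|$ denotes the $\ell^1$ norm.

**Lemma 4.** *Let $F(v)$ be a real polynomial with homogenization $F^h(v_0,v)$. Suppose that*

(a) *$|F-p+1|\le\frac14$ for all complex $v$ with $\|v\|\le11$;*

(b) *$F^h>0$ at every nonzero $(v_0,v)\ge0$ with $p\ge\frac32v_0$.*

*Then $F$ divides $g-1$ for some polynomial $g$ with nonnegative coefficients in which every linear monomial occurs.*

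*Proof.* Let $R=F-p+1$. For $|\alpha|=j$, Cauchy's estimate on the polydisc with radii $11\alpha_i/j$ gives
$$|R_\alpha|\le\frac14\,11^{-j}\frac{j^j}{\alpha^\alpha}\le\frac14\,4^{-j}\frac{j!}{\alpha!}.$$
Put $U_0=\sum_{j\ge0}2^{-j}p^j$. Then $(p-1)U_0=-1+\sum_{j\ge1}2^{-j}p^j$, while $RU_0$ is dominated coefficientwise by $\frac12U_0$. Hence $FU_0$ has a negative constant term, and all its other coefficients are positive.

To replace $U_0$ by a polynomial, let $U=\sum_{j=0}^{3N}a_jp^j$, where
$$a_j=\binom{3N}{j}\quad(j\ge2N),\qquad a_j=2^{2N-j}a_{2N}\quad(j\le2N).$$
Let $e=\deg F$, and consider the coefficient of $v^\alpha$ in $FU$, where $|\alpha|=j\le 3N+e$.

- If $j\le2N$, it has the sign of the corresponding coefficient of $FU_0$.
- If $j\ge2N+e$, it is the corresponding coefficient of $(1+p)^{3N}F$. It is positive for large $N$, by (b) and Lemma 3(i) applied to $F^h$.
- In the remaining range, $a_{j-i}/a_j\to2^i$ for $0\le i\le e$ as $N\to\infty$. Apply Lemma 3(i) to the homogeneous parts of $F$. The coefficient is then $a_j(j!/\alpha!)\,[F(2\alpha/j)+o(1)]$, which is again positive.

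Dividing $FU$ by the absolute value of its constant term gives $g-1$. ∎

## 4. The main theorems.

**Theorem 3.** *Let $K$ be a compact subset of the positive orthant of $\mathbb R^n$, $n\geq2$, with nonempty interior. The following conditions are equivalent.*

(a) *$K$ is the shadow of one posynomial constraint with rational exponents and any number of slack variables.*

(b) *$K$ is semialgebraic, and $\log K$ is convex with a $C^\infty$, positively curved boundary.*

(c) *$K$ is the shadow of one posynomial constraint with integer exponents and one slack variable.*

*Proof.* Clearly (c) implies (a). Assume (a). Then $K$ is semialgebraic by the Tarski–Seidenberg theorem. Normalize the constraint $g\le1$ by Lemma 1. The vectors $(a_i,b_i)$ span the whole space, because $\log K$ contains no line. Thus $g$ has a positive definite Hessian in $(x,y)$ and is coercive in $y$. It follows that $f(x)=\min_yg$ is analytic with a positive definite Hessian. Since $\log K=\{f\le1\}$ and $\min f<1$, condition (b) holds.

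Now assume (b). The boundary $M$ of $K$ is a compact Nash patch. We shall construct one function $T$ on $M$ to which Theorem 2 applies.

*Step 1: separating $M$ from the rest of its complexification.* Let $Y$ be the normalization of the Zariski closure of $M$ in $(\mathbb C\setminus0)^n$. It is an affine variety defined over $\mathbb R$, and $t:Y\to(\mathbb C\setminus0)^n$ is a finite map. Normalization separates local analytic branches, and the branch that complexifies $M$ is smooth. So $M$ lifts to an open subset of $Y(\mathbb R)$, along which $Y$ is nonsingular and $t$ is an immersion.

Write $|t|=(|t_1|,\dots,|t_n|)$. We claim that $M$ is open in the compact subset of $Y$ on which $|t|\in K$. Let $\varphi$ be a local analytic defining function of $\log K$, negative inside, with a positive definite Hessian. At a point of $Y$ near $M$, write $\log t=x+i\theta$. Then
$$0=\operatorname{Re}\varphi(x+i\theta)=\varphi(x)-\tfrac12\theta^{\mathsf T}\varphi''(x)\theta+O(|\theta|^4).$$
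Thus $\varphi(x)>0$ unless $\theta=0$, which proves the claim.

Choose a posynomial $h(t)$, with integer exponents, such that $h<\frac13$ on $K$ and $\{h\le16\}$ lies in a small neighborhood of $K$. A sum of high powers of the monomials defining a polytope close to $\log K$ will do. By adding small terms, arrange that the terms $w=(w_1,\dots,w_l)$ of $h$ include multiples of every $t_j^{\pm1}$. Then $w:Y\to\mathbb C^l$ is finite, and $\|w\|=h(|t|)$.

If the neighborhood is small enough, the claim gives a decomposition
$$\{\|w\|<16\}=Y_0\sqcup Y_1$$
into open subsets of $Y$ that are invariant under conjugation. Here $w$ embeds $Y_0$ as a closed submanifold of the ball of radius 16, and the points of $Y_0$ at which $t$ is real are exactly those of $M$.

*Step 2: a separating function.* The subsets $\{\|w\|\le r\}$ of $Y$ are compact and polynomially convex. By (C), a sequence of regular functions on $Y$, defined over $\mathbb R$, converges locally uniformly to $0$ on $Y_0$ and to $-20$ on $Y_1$. By (C) and the open mapping theorem for Fréchet spaces, their restrictions to $Y_0$ have holomorphic extensions to the ball that converge locally uniformly to zero.

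We may therefore fix a regular function $E$ on $Y$ and a holomorphic function $c(w)$ such that, wherever $\|w\|\le15$,
$$|c|<\tfrac1{16},\qquad E=c(w)\ \text{ on }Y_0,\qquad |E+20|<1\ \text{ on }Y_1 .$$

The image of $Y$ under $(w,E)$ is an algebraic variety. Within the convex domain $\{\|w\|<15,\ |E|<15\}$, the function $E-c(w)$ vanishes on it. Use (C) to express this function in terms of generators of the polynomial ideal, and truncate the Taylor series of the coefficients. We obtain a polynomial $R$ such that
$$E+R(w,E)=0\ \text{ on }Y,\qquad |R|\le\tfrac18\ \text{ for }\|w\|\le13,\ |E|\le14.\tag{3}$$
Taking real parts of coefficients, we may suppose $R$ real.

*Step 3: the slack variable.* Since $w$ is finite, $|E|\le C(1+\|w\|)^a$ on $Y$ for some $C$ and $a$. Choose an integer $N>a$ such that $r^N-1>C(1+r)^a$ for all $r\ge2$. Put
$$T=1-h-h^N+E .$$
This function is positive on $M$. Let $u$ be the vector made up of the terms of $h$, the terms of $h^N$, and $T$. Let $Y'$ be the algebraic variety $u(Y)$, and write $p=\sum u_i$. On $Y'$ we have $p=1+E$.

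The nonnegative real points of $Y'$ are exactly those of $u(M)$. Indeed, $u\ge0$ implies that $t$ is positive and $E\ge h^N-1$. The choice of $N$ forces $h<2$. The inequality $E\ge-1$ excludes $Y_1$, so the point lies in $M$.

By properness, $Y'$ coincides near $u(M)$ with the complex manifold $u(Y_0)$. It is therefore nonsingular along $u(M)$. Moreover, $\|u\|\ge\|w\|^N$ gives $p=o(\|u\|)$ at infinity on $Y'$. Hence the projective closure of $Y'$ has no nonnegative point at infinity.

*Step 4: a first relation.* Let $\Psi(u_0,u)$ be the sum of the squares of real forms of equal degree that define this projective closure. Since $p<\frac32$ on $M$, Step 3 shows that $\Psi>0$ at every nonzero $(u_0,u)\ge0$ with $p\ge\frac32u_0$. The polynomial
$$F(u)=p-1+R(w,p-1)+(p/12)^L\,\Psi(1,u)$$
vanishes on $Y'$.

For large $L$ it satisfies the hypotheses of Lemma 4. On the ball $\|u\|\le11$ the last summand tends to zero, so (3) gives (a). For $u\ge0$ and $\frac32\le p\le13$, positivity follows from (3). For $u\ge0$ and $p\ge13$, and at infinity, the last summand dominates.

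We obtain a posynomial $g(u)$ that equals 1 on $Y'$ and contains a multiple of each $u_i$. Let $v$ be the vector of its terms. These are monomials in $(t,T)$ with integer exponents, and they include multiples of $t_1,\dots,t_n$ and $T$. They embed $Y'$ with a linear inverse. By Step 3, $X=v(M)$ is therefore a zero set, every point of which is regular.

Every coordinate is a unit, and $t^{\nu(s)}$ has a unique, nondegenerate maximum on $M$ at $s$. Theorem 2 applies with $S=\Sigma=M$. It gives one posynomial $G(t,T)$ whose shadow contains $M$ and satisfies all the supporting inequalities of $K$. Since its logarithmic image is convex, this shadow equals $K$. ∎

The one slack variable cannot in general be removed. For small $\varepsilon$, the ball $\sum(t_j-1)^2\le\varepsilon^2$ satisfies (b). Suppose it were defined by finitely many posynomial constraints in $t$ alone, with arbitrary real exponents. Some nonconstant constraint function $g$ would equal 1 on a subset of the sphere of positive measure, and hence on the whole sphere.

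The complexified sphere, with the coordinate hyperplanes removed, is connected. It contains the point $(e^{i\theta},e^{-i\theta},1,\dots,1)$, where $4\cos\theta\,(\cos\theta-1)=\varepsilon^2$. Continue the identity $g=1$ analytically to this point. The triangle inequality gives $g(1,\dots,1)\ge1$. Then $g$, which is convex and analytic in $x$, has an interior maximum on the ball and is constant. This is a contradiction.

We turn to systems with any number of constraints. A piece of the boundary of their shadow need not extend to a closed, positively curved hypersurface.

**Theorem 4.** *Let a patch $\Sigma\subset\mathbb R^n$ be carried by a shadow with rational exponents. Then every point of a dense open subset of $\Sigma$ has a neighborhood in $\Sigma$ that is carried by a shadow with two constraints, integer exponents, and $3n$ slack variables.*

*Proof.* It suffices to find such a neighborhood inside every open piece of $\Sigma$, so we may shrink $\Sigma$ freely. Put $d=n-1$.

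Apply Lemmas 1 and 2. By semialgebraic selection we may assume that $J$ is the same at all points of $\Sigma$, and that the terms of the constraints in $J$ form a Nash map $u$ on $\Sigma$. The normals span $\mathbb R^n$, so (1) expresses $t$ in terms of $u$. Thus $u$ is an embedding. Let $V$ be the Zariski closure of $u(\Sigma)$. It is irreducible of dimension $d$, and we may assume that it is nonsingular along $u(\Sigma)$.

The equations $\sum_{i\in[j]}u_i=1$ hold on $V$, so its nonnegative part is compact. The binomial identities among the terms also hold on $V$. Hence every positive point of $V$ comes from some $(t,T)$.

The normals fill an open set of directions. After shrinking $\Sigma$, we can write
$$\nu(s)=\sum_{j=1}^n\mu_j(s)\alpha_j,\qquad \mu_j(s)>0,$$
where the $\alpha_j$ are independent integer vectors that were normal directions before the shrinking. By (1), $t^{\alpha_j}$ is a monomial $\zeta_j(u)$ all of whose exponents are positive. These exponents solve a rational linear system, so they can be taken rational. After rescaling $\alpha_j$ they are integers. By Lemma 2,
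$$\prod_j\zeta_j^{\mu_j(s)}\ \text{ has a unique, nondegenerate maximum on } V\cap\{u\ge0\}\text{ at }u(s).\tag{4}$$

Apply (B) to $V$ and $\prod u_i$. Then blow up the strata of the resulting divisor in order of increasing dimension, using strict transforms at each stage. Divisors that come from strata of equal dimension are then disjoint. We obtain a nonsingular variety $Y$ over $V$ on which $\{\prod u_i=0\}$ is a union of $d$ nonsingular divisors $D_1,\dots,D_d$ with normal crossings. These may be reducible or empty.

We now cut $Y(\mathbb R)$ along the divisors. The real points lie in an affine open subset of $Y$, where the ideal of $D_i$ is generated by a vector $f_i$ of regular functions. Locally $f_i=\phi_ie_i$, where $\phi_i$ is an equation of $D_i$ and the vector $e_i$ does not vanish.

The choices of unit vectors $\omega_i=\pm e_i/|e_i|$ form a Nash covering $W$ of $Y(\mathbb R)$. On $W$ the Nash function $r_i=\omega_i\cdot f_i$ is a global equation of the preimage of $D_i$. Above each point off the divisors, exactly one point has all $r_i>0$. Lift $\Sigma$ in this way, and keep only the component of $W$ that contains it.

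Let $M$ be the closure in $W$ of $\{r>0,\ u>0\}$. It is compact, because $W\to V(\mathbb R)$ is proper. By normal crossings it is open in $\{r\ge0\}$. The functions
$$z_j=\zeta_j/(r_1\cdots r_d)$$
are Nash on $W$ and nonnegative on $M$. By (A), we may regard $W$ as an open subset of a nonsingular real algebraic set $V_1$ on which $r$ and $z$ are polynomial.

The closure of the set of secant directions of the complexification of $V_1$ has dimension at most $2d$. It contains the points at infinity and the tangent directions at nonsingular points. A generic real linear map $q$ into $\mathbb C^{2d+1}$ is therefore finite and injective on this complexification, and immersive at its nonsingular points. By injectivity, real points of the image come from real points. Consequently $(r,z,q)$ embeds $V_1$ as a nonsingular real algebraic set. Add constants so that $q>0$ on $M$.

Let $\sigma$ be the sum of the components of $(r,z,q)$, and take $C>\max_M\sigma$. The set $M$ is open and closed in the compact subset $\{r,z,q\ge0,\ \sigma\le C\}$ of $V_1$. Choose a polynomial $f(r,z,q)$ that is positive on $M$ and negative on the rest of this subset. Scale it so that $\tau=C-\sigma-f>0$ on $M$. Then
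$$v=(r,z,q,f,\tau)/C$$
maps $M$ onto a zero set $X$, and it maps $\Sigma$ onto an open set of regular points.

Take $r,q,f,\tau$ as the slack variables. Their number is $d+(2d+1)+2=3n$. The remaining coordinates $z_j=t^{\alpha_j}/(r_1\cdots r_d)$ are monomials, and the exponent vectors span. Finally,
$$t^{\nu(s)}=\prod_j(z_jr_1\cdots r_d)^{\mu_j(s)}$$
has a positive exponent on every coordinate that can vanish on $X$. The resolution is an isomorphism over $u(\Sigma)$, so (4) shows that this is a peak exponent. Theorem 2 completes the proof. ∎

The last theorem shows that linear growth in $n$ is unavoidable.

**Theorem 5.** *For each $n\ge3$ there is a semialgebraic patch in $\mathbb R^n$ that is carried by a shadow with two constraints, integer exponents, and $n-1$ slack variables. No nonempty open piece of it is carried by a shadow with fewer than $n-2$ slack variables, whatever the number of constraints and the real exponents.*

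*Proof.* Map the sphere
$$\xi\cdot\xi+\eta^2+\omega^2=1,\qquad q=(\xi,\eta,\omega)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R,$$
into the orthant by
$$t(q)=(2+\omega\xi_1,\ \dots,\ 2+\omega\xi_{n-2},\ 2+\eta,\ 2+\omega).$$
This map is an immersion near the pole $(0,0,1)$, where $t_n$ has its unique, nondegenerate maximum. The image of a small neighborhood of the pole is therefore a patch. For each $s$ in it, $t^{\nu(s)}$ has a unique, nondegenerate maximum on the whole sphere. Let $\Sigma$ be a small, relatively compact semialgebraic subpatch on which $\nu_{n-1}>0$.

Take as slack variables the $n-2$ numbers $2+\xi_j$ and the number $C-\sum t_j-\sum(2+\xi_j)$, with $C$ large. Together with $t$, and divided by $C$, they embed the sphere as a zero set all of whose points are regular. Theorem 2 gives the first assertion.

Suppose now that an open piece of $\Sigma$ is carried by a shadow with $k\le n-3$ slack variables. Apply Lemmas 1 and 2. One set $J$ occurs on a subset $S$ of positive outer measure. Keep only the constraints in $J$, and factor out the $y$-directions on which their terms do not depend. This does not increase $k$.

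The identity in (1) shows that the $b_i$ now positively span $\mathbb R^k$. Lemma 2 also shows that, for $s\in S$, the equations $g_j=1$, $j\in J$, have exactly one real solution $y$ over $t=s$.

*Step 1: an odd number of real lifts.* Let $Q$ be the part of the complexified sphere on which all $\operatorname{Re}t_j>0$. Using principal logarithms, the equations $g_j=1$ define a complex-analytic set $Z\subset Q\times\mathbb C^k$. It is invariant under conjugation, and its real points form a compact set.

Decompose $Z$, by its successive singular loci, into countably many connected complex manifolds. One of them contains the lifts of a subset of $S$ of positive outer measure. By Sard's theorem, the projection of its real part to the sphere is a submersion at one of these lifts. The real fiber there is a single point, so this manifold has dimension $n-1$.

Its closure $W$ is an irreducible analytic set of dimension $n-1$, invariant under conjugation. For almost every real $q_0$, the real points of $W$ above $q_0$ are finite in number, and near each of them $W$ is the graph of a holomorphic function $y=f(q)$. By (D), the parity of their number is the degree modulo 2 of the projection of the real part of $W$ to the sphere. The number is one on a set of positive outer measure. Hence it is odd for almost every $q_0$.

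*Step 2: a complex disc on which $t$ is almost real.* Fix $s\in S$. Since $\nu_{n-1}(s)>0$, we can choose $R$ so large that
$$t^\sharp=(2,\dots,2,\ 2+\sqrt{1+R^2},\ 2)\qquad\text{satisfies}\qquad(t^\sharp/s)^{\nu(s)}>1.\tag{5}$$
Take $q_0=(\xi_0,\eta_0,\omega_0)$ as in Step 1, close to $(0,1,0)$. Because $k+1\le n-2$, we may regard $\mathbb R^{k+1}$ as a subspace of $\mathbb R^{n-2}$. For $\sigma\in\mathbb R^{k+1}$ with $|\sigma|\le R$, put
$$q(\sigma)=\Big(\xi_0+i\sigma,\ \sqrt{1-\omega_0^2-(\xi_0+i\sigma)\cdot(\xi_0+i\sigma)},\ \omega_0\Big).$$
As $q_0\to(0,1,0)$, the point $t(q(\sigma))$ converges uniformly to $(2,\dots,2,\,2+\sqrt{1+|\sigma|^2},\,2)$.

The map $q$ extends holomorphically to a complex neighborhood $U$ of the ball, which we take invariant under negation and conjugation. It satisfies $\overline{q(\sigma)}=q(-\bar\sigma)$. For a small real $k\times(k+1)$ matrix $B$, let $\Gamma_0$ be the set of $(\sigma,z)\in U\times\mathbb C^k$ such that
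$$(q(\sigma),\,z+iB\sigma)\in W,\qquad(q(-\sigma),\,z-iB\sigma)\in W .$$
This analytic set is invariant under conjugation and under the involution $(\sigma,z)\mapsto(-\sigma,z)$.

Let $\varepsilon>0$ be small, and take $q_0$ close enough to $(0,1,0)$ and $B$ small enough. Consider a real point of $\Gamma_0$ with $|\sigma|\le R$. At $t=t(q(\sigma))$, $y=z+iB\sigma$, every term $u_i$ has argument at most $\varepsilon$ in absolute value. The equations $g_j=1$ then give
$$\sum_{i\in[j]}|u_i|\le1/\cos\varepsilon,\qquad j\in J.\tag{6}$$

Since the $b_i$ positively span, (6) bounds $z$. By (1), it also gives $(|t|/s)^{\nu(s)}\le(\cos\varepsilon)^{-\sum\lambda_j}$. For sufficiently small choices, (5) therefore excludes $|\sigma|=R$. Thus the real points of $\Gamma_0$ with $|\sigma|<R$ form a compact set.

*Step 3: counting ends.* The real fixed points of the involution correspond to the real points of $W$ above $q_0$, so their number is odd. Near one of them, the equations of $\Gamma_0$ are
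$$z=\tfrac12\big[f(q(\sigma))+f(q(-\sigma))\big],\qquad B\sigma=\tfrac1{2i}\big[f(q(\sigma))-f(q(-\sigma))\big].$$
For generic $B$, the second system has rank $k$ at $\sigma=0$, for each of these finitely many points. Near each of them $\Gamma_0$ is then a smooth curve, on which the involution acts as a reflection.

Take the union of the one-dimensional irreducible components of $\Gamma_0$, and let $\Gamma$ be its set of real points with $|\sigma|<R$. By Step 2 and (D), $\Gamma$ is a finite graph all of whose vertices have even degree. In its quotient by the involution, each fixed point has degree one, and every other vertex has even degree. The quotient is thus a finite graph with an odd number of vertices of odd degree, which is impossible. ∎

## 5. Consequences for programs.

Suppose a posynomial is to be minimized over the intersection of $m$ bodies, each satisfying condition (b) of Theorem 3. This problem is exactly a geometric program with $m$ constraints and one slack variable for each constraint. That is the count in the augmented program of [1], although the original constraints may now be given by polynomials with coefficients of both signs.

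Often the new variable is a slack variable in the ordinary sense. Suppose the boundary of $K$ is the entire zero set, in a neighborhood of $K$, of a polynomial whose gradient does not vanish there. With $h$ chosen as in Theorem 3, the function $T=1-h(t)$ and the terms of $h$ already satisfy the hypotheses of Theorem 2. No complex analysis is then needed.

Theorem 4 applies to sensitivity analysis. Let $f$ be the optimal value of a geometric program with rational exponents, as a function of $n-1$ of its coefficients. Up to closure, the epigraph of $f$ is a shadow in $\mathbb R^n$ whose slack variables are the variables of the program. Consider a region where $\log f$ is an analytic function of the logarithms of those coefficients, with a positive definite Hessian. Near generic points of that region, two constraints and $3n$ slack variables reproduce $f$ exactly.

These results count variables and constraints only. The degrees arising in Theorem 1 may be very large, and no numerical advantage is claimed. Theorem 4 says nothing about flat or exceptional boundary points. The exact worst-case number of slack variables at generic points of a patch, which lies between $n-2$ and $3n$, remains undetermined.
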